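# Length and Accuracy of Semidiscrete Approximations to Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

We ask how many terms of a semidiscrete decomposition (SDD) are needed to replace one term of a singular value decomposition. We show that a rank-one matrix of any size with entries in $[-1,1]$ can be approximated to $b$ bits in every entry by $O(b)$ terms with bounded weights. This order is optimal; multiplying out binary expansions gives $b^2$ terms. An $n\times n$ matrix of rank $r$ needs $O(r\log(n/(r\epsilon)))$ terms for relative Frobenius error $\epsilon\le1/2$, which is optimal in the worst case when $2^{-n}\le\epsilon\le\min\{r/n,1/32\}$. The greedy algorithm can need order $r\log^2(n/r)$ terms for error $1/2$. The upper bounds are existence results with very large constants.

Categories and Subject Descriptors: G.1.2 [**Numerical Analysis**]: Approximation

Additional Key Words and Phrases: Semidiscrete Decomposition, Singular Value Decomposition, Compression, Towers of Curves

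## 1. INTRODUCTION

Let $\mathcal S=\{-1,0,1\}$. A $k$-term *semidiscrete decomposition* (SDD) is a matrix $A_k=\sum_{i=1}^k d_ix_iy_i^T$ in which the weights $d_i$ are positive and the vectors have entries in $\mathcal S$. The decomposition is due to O'Leary and Peleg [1983]; close relatives are studied by Frieze and Kannan [1999] and by Riasanovsky and El Kazdadi [2024]. Kolda and O'Leary [2000] proved linear convergence of a greedy algorithm, at a rate that depends on the size of the matrix and takes no account of its rank. In their experiments, about two SDD terms often did the work of one term of the singular value decomposition (SVD).

We ask for the worst-case rate of exchange between the two decompositions. A singular triplet stored to $b$ bits occupies the space of order $b$ SDD terms, but multiplying out the binary expansions of its vectors produces $b^2$ terms. The identity of Karatsuba and Ofman [1963] lowers this count to $O(b^{\log_2 3})$. Finer splittings [Toom 1963] lower it further, but each level of such a recursion loses a constant factor. At the other extreme of precision, Hambardzumyan, Lovett, and Shirley [2025] write every Boolean matrix of rank $r$ as a signed sum of $O(r\log r)$ rectangles. We know of no earlier bound linear in $b$, even for rank one.

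We prove such a bound. For $\epsilon\le1/2$, a matrix of rank $r$ with entries in $[-1,1]$ has an SDD with $O(r\log(r/\epsilon))$ terms and entrywise error $\epsilon$, whatever its size (Theorem 2). An $n\times n$ matrix of rank $r$ has an SDD with $O(r\log(n/(r\epsilon)))$ terms and relative Frobenius error $\epsilon$ (Theorem 3). For $2^{-n}\le\epsilon\le1/32$, the latter bound is sharp within a factor $O(\log\log(4n/r))$, and within a constant factor if also $\epsilon\le r/n$ (Theorem 4).

The method is interpolation on algebraic curves, which Chudnovsky and Chudnovsky [1988] introduced for multiplication in finite fields. Over the reals we need curves defined over $\mathbb Q$, and we must control the sizes of the values and of the weights. Infinite towers of curves over $\mathbb Q$ with a completely split point were recently found by Chenal [2026] and by Keller and Pagano [2026]. We need a variant with many fibers of bounded degree, which we build using their strategy and the cutting technique of Hajir, Maire, and Ramakrishna [2021]. Bounded algebraic integers from a tower, viewed through one embedding, also underlie the 2026 counterexample to the unit distance conjecture.

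The basic identity is proved in §2 and applied to matrices in §3. The weighted and tensor SDDs are treated in §4. Logarithms are to base 2.

## 2. THE SDD OF A MULTIPLICATION TABLE

If two vectors have entries in a set $U$, their outer product is obtained by selecting rows and columns of the multiplication table of $U$. One SDD of that table therefore serves for all such products. For example, write $u,v\in\{-3,\dots,3\}$ in binary, with digits that carry the sign of the number. Then Karatsuba's identity

$$uv=6u_1v_1+3u_0v_0+2(u_0-u_1)(v_1-v_0)$$

is a 3-term SDD. We do better by giving up the requirement that $U$ be a grid. Products of $q$ numbers require no extra work, so we treat them at the same time.

THEOREM 1. *For each $q\ge2$ there is a constant $C$ with the following property. For every integer $b\ge1$ there are a finite set $U\subset\mathbb R$ meeting every closed subinterval of $[-2,2]$ of length $2^{-b}$, weights $d_i>0$, and functions $x_i^{(j)}:U\to\mathcal S$ such that*

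$$u_1\cdots u_q=\sum_{i=1}^k d_i\,x_i^{(1)}(u_1)\cdots x_i^{(q)}(u_q)\qquad(u_1,\dots,u_q\in U),$$

*with $k\le Cb$ and $\sum_i d_i^2\le C$.*

The proof occupies the rest of this section. We encode a number as the value of a function at one point of a curve. A product of such functions is determined by its values at $O(b)$ other points, and at those points our functions take only boundedly many values.

The letters $C$ and $c$ denote positive constants that depend only on $q$ and may change from line to line.

### 2.1 A Tower of Curves

Let $T$ be the coordinate on the projective line, and put $z=1/T$.

LEMMA 1. *There are integers $N\ge4$, $e$, and $R_0$, a monic polynomial $f$ with $2N$ distinct integer zeros, and sets of integers $\mathcal T$ and $\mathcal T'$ with the following properties. The set $\mathcal T$ has $2qN+1$ elements, none a zero of $f$. These elements and the zeros of $f$ have absolute value less than $R_0$. The set $\mathcal T'$ has $2N+1$ elements, all greater than $R_0$.*

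*For every power of two $M\ge2^N$ there is a Galois extension $F\subset\mathbb Q((z))$ of $\mathbb Q(T)$, of degree $M$, whose smooth projective curve $\mathcal X$ satisfies:*

(a) *The map $\mathcal X\to\mathbb P^1$ is branched exactly over the zeros of $f$. If $\mathcal O$ is the integral closure of $\mathbb Z[T]$ in $F$, then $\mathcal O[1/f]$ is étale over $\mathbb Z[T,1/f]$.*

(b) *Every point above $\mathcal T$ has degree at most $e$ over $\mathbb Q$.*

(c) *Above each $\tau\in\mathcal T'$ there is a single closed point, of degree $M$.*

PROOF. Given $N$, let $\nu=\lceil\log N\rceil$ and $h=2^{\nu+3}<16N$, and set

$$f=\prod_{i=1}^N(T-i)(T-i-h),\qquad \mathcal T=\{-1,\dots,-(2qN+1)\},\qquad R_0=(2q+18)N.$$

Let $\mathcal P$ be the set of primes up to $R_0$, and put $\kappa=|\mathcal P|+1$. Since $\kappa=O(N/\log N)$, we can fix $N$ so that $\kappa\le N/20$.

Write $G_{\mathbb Q}$ for the absolute Galois group of $\mathbb Q$. A pro-2 quotient of $G_{\mathbb Q}$ that is unramified at all primes outside $\mathcal P$ is generated by $\kappa$ elements. Indeed, the field of its Frattini quotient lies in $\mathbb Q(\sqrt{-1},\sqrt p:p\in\mathcal P)$.

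Let $\Delta$ be the Galois group of the maximal pro-2 extension of $\overline{\mathbb Q}(T)$ unramified away from the zeros of $f$. We embed this extension in $\overline{\mathbb Q}((z))$. The group $\Delta$ is generated by $2N$ elements. The action of $G_{\mathbb Q}$ on coefficients identifies the Galois group over $\mathbb Q(T)$ with $\Delta\rtimes G_{\mathbb Q}$.

*Step 1: Covers that split 2-adically.* Let $\Gamma$ be the pro-2 group $\langle\gamma_1,\dots,\gamma_N\mid\gamma_i^2\rangle$. We consider only finite quotients $H$ of $\Gamma$ that map onto its Frattini quotient $(\mathbb Z/2)^N$.

The 2-adic discs $B_i=\{|T-i|\le2^{-\nu}\}$ are disjoint. Let $B_0$ be the affinoid, containing $\infty$, on which $|T-i|\ge2^{-\nu}$ for all $i$. On $B_0$ we have $|h/(T-i)|\le1/8$, so the binomial series for

$$w_i=\bigl(1-h/(T-i)\bigr)^{1/2}$$

converges there. Thus $w_i$ defines a ramified double cover of $B_i$ that splits over $B_i\cap B_0$.

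Induce this cover from $\langle\gamma_i\rangle$ to $H$, and glue the resulting covers to the trivial $H$-cover of $B_0$. This is the patching construction of Harbater [1987], in the rigid form described by Liu [1995]. It gives a geometrically connected algebraic $H$-cover of $\mathbb P^1_{\mathbb Q_2}$, branched only at the zeros of $f$, with a distinguished sheet over $B_0$. The construction is compatible with quotients of $H$.

Fix an embedding $\overline{\mathbb Q}\subset\overline{\mathbb Q}_2$; this extension of constants does not change $\Delta$. The patched covers define a surjection $\pi:\Delta\to\Gamma$, and the Frattini quotient of $\Gamma$ corresponds to the field generated by the $w_i$.

A meromorphic function on $B_0$ is a ratio of bounded analytic functions, and $B_0$ contains the disc $|z|<1$. Expansion on the distinguished sheet therefore embeds the function field of each patched cover in $\operatorname{Frac}\mathbb Z_2[[z]]$.

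*Step 2: Descent to $\mathbb Q$.* The zeros of $f$ are rational, so $G_{\mathbb Q}$ acts trivially on the Frattini quotient of $\Delta$. Its image in $\operatorname{Aut}\Delta$ is therefore a pro-2 group.

For $p\notin\mathcal P$, the zeros of $f$ and the base point $\infty$ are distinct modulo $p$, and $p$ is odd. By the specialization theorem for the prime-to-$p$ fundamental group [Grothendieck 1971, Exp. XIII], inertia at $p$ acts trivially on $\Delta$. Hence the image of $G_{\mathbb Q}$ has $\kappa$ generators $\sigma_j$.

Let $\delta_l$ be the generators of $\Delta$, and let $G_0$ be the quotient of $\Gamma$ by the relations $\pi(\sigma_j\delta_l)=\pi(\delta_l)$. Then $G_0$ has a presentation with $N$ generators and at most $N+2N\kappa$ relators, all in the Frattini subgroup of the free group.

The map $\Delta\to G_0$ is invariant under $G_{\mathbb Q}$, so it extends to $\Delta\rtimes G_{\mathbb Q}$ with the second factor in its kernel. Each finite quotient $H$ of $G_0$ thus gives an $H$-extension $F\subset\mathbb Q((z))$ of $\mathbb Q(T)$. It contains every $w_i$, so it is branched at every zero of $f$.

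*Step 3: Integrality.* We claim that $F\subset\operatorname{Frac}\mathbb Z_p[[z]]$ for every prime $p$. For $p=2$, the field $F$ lies in the compositum of $\overline{\mathbb Q}_2$ with the function field of the patched cover. Its elements are fixed by $\operatorname{Gal}(\overline{\mathbb Q}_2/\mathbb Q_2)$, so they lie in that function field, and Step 1 applies.

For odd $p$, put $B=\mathbb Z_p[[z]]$, a unique factorization domain. The field $F$ is reached from $\mathbb Q(T)$ by quadratic steps. Suppose that $F'\subset\operatorname{Frac}B$ is an intermediate field and that $F'(\sqrt\eta)\subset F$.

Let $\varpi\ne p$ be a prime of $B$. Its valuation is trivial on $\mathbb Q$. It is not positive on $T-a$ for any zero $a$ of $f$, since $1-az$ is a unit. Its restriction to $F'$ is therefore trivial or belongs to a place unramified in $F$. In either case $\eta$ has even valuation at $\varpi$.

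Up to squares, then, $\eta=\lambda\beta$ with $\lambda\in\mathbb Q_p$ and $\beta\in1+zB$. Since $p$ is odd, $\beta$ is a square in $B$. Since $\eta$ is a square in $\mathbb Q((z))$, the constant $\lambda$ is a square in $\mathbb Q_p$. Thus $\sqrt\eta\in\operatorname{Frac}B$, and the claim follows.

The localization of $\mathbb Z_p[[z]]$ at $p$ has uniformizer $p$, and its residue field $\mathbb F_p((z))$ is separable over $\mathbb F_p(T)$. So one prime of $\mathcal O$ above $p\mathbb Z[T]$ is unramified, and by Galois symmetry all are. Hence $\mathcal O[1/f]$ is unramified in codimension one over the regular ring $\mathbb Z[T,1/f]$. Purity of the branch locus gives (a).

*Step 4: Bounding the degrees.* For $t\in\mathcal T$, all prime factors of $f(t)$ lie in $\mathcal P$. By (a), a decomposition group at $t$ in $G_0$ is a quotient of $G_{\mathbb Q}$ unramified outside $\mathcal P$, so it has $\kappa$ generators.

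For each $t$, add as relators the $2^m$th powers of these generators and their $\kappa^m$ left-normed commutators of length $m$, where $m\ge2$. Call the resulting quotient $G$. In $G$, each of these decomposition groups is nilpotent and generated by finitely many elements of finite order, so it is finite. Let $e$ be the largest of their orders.

We use the Golod–Shafarevich criterion in the form due to Vinberg [1965]. A pro-2 group with $N$ generators, whose relators have depths at least $m_j\ge2$ in the Zassenhaus filtration, is infinite if $1-Nx+\sum_jx^{m_j}<0$ for some $x\in(0,1)$.

The old relators have depth at least 2, and the new ones have depth at least $m$. At $x=2/N$ the expression is at most

$$-1+\frac{4(2\kappa+1)}N+2(2qN+1)10^{-m},$$

which is negative for large $m$. Thus $G$ is infinite, and its Frattini quotient is still $(\mathbb Z/2)^N$. It has a quotient of every order $M=2^j\ge2^N$ that maps onto the Frattini quotient. The corresponding fields satisfy (a) and (b).

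Finally, by Hilbert's irreducibility theorem there are infinitely many integers $\tau>R_0$ for which the numbers $w_i(\tau)$ generate a field of degree $2^N$. Let $\mathcal T'$ consist of $2N+1$ of them. A decomposition group at such a $\tau$ maps onto the Frattini quotient, so it is the whole Galois group. This proves (c). □

All of the data in Lemma 1 are now fixed, except for $M$ and the corresponding curve $\mathcal X$. The inclusion $F\subset\mathbb Q((z))$ shows that $\mathcal X$ is geometrically connected and has a rational point.

### 2.2 Functions with Small Values

For $\rho\ge1$, let $\Phi$ be the set of all $\phi\in\mathcal O$ that have poles of order at most $2N$ above $\infty$ and satisfy $|\phi(P)|\le\rho$ at every complex point $P$ above $\mathcal T\cup\mathcal T'$.

LEMMA 2. *There is a $\rho$, independent of $M$, for which $|\Phi|\ge2^{(2N+1)M}$.*

PROOF. By the Hurwitz formula, the genus $g$ of $\mathcal X$ satisfies $M\le g\le NM$. Let $\Omega$ be the lattice of invariant differentials on the Néron model over $\mathbb Z$ of the Jacobian. We regard it as a lattice of rank $g$ of holomorphic differentials on $\mathcal X$, with the norm

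$$\|\omega\|^2=\frac i2\int_{\mathcal X(\mathbb C)}\omega\wedge\bar\omega.$$

The Faltings height of the Jacobian over $\mathbb Q$ is $-\ln\operatorname{covol}(\Omega)+O(g)$, and it is at least the stable Faltings height. An inequality of Bost [1996], proved in the appendix of Gaudron and Rémond [2014], says that the stable height of any $g$-dimensional abelian variety over a number field is at least $-c_0g$, with $c_0$ absolute. Hence

$$\operatorname{covol}(\Omega)\le C^g. \tag{1}$$

For $\omega\in\Omega$, put $\phi_\omega=f(T)\,\omega/dT$. This function has no poles above finite values of $T$, and its poles above $\infty$ have order at most $2N-2$.

By (a), the scheme $\operatorname{Spec}\mathcal O[1/f]$ is smooth over $\mathbb Z$, and its module of differentials is generated by $dT$. The Néron mapping property, applied to the Abel–Jacobi map, gives $\phi_\omega\in\mathcal O[1/f]$. Since $f$ is monic, no height-one prime of $\mathcal O$ contains both $f$ and a prime number. So $\phi_\omega$ is integral at every height-one prime, and $\phi_\omega\in\mathcal O$.

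For $t\in\mathcal T\cup\mathcal T'$, the preimage of the disc $|T-t|<1/2$ consists of $M$ disjoint discs. The mean value inequality on these discs gives

$$\sum_{P\text{ above }\mathcal T\cup\mathcal T'}|\phi_\omega(P)|^2\le C\|\omega\|^2. \tag{2}$$

Let $\lambda$ be large. By (1) and averaging over translates, some ball of radius $\lambda\sqrt g$ in $\Omega\otimes\mathbb R$ contains at least $(\lambda/C)^g$ lattice points. Their vectors of values belong to $\mathbb R^J$, where $J=2M|\mathcal T\cup\mathcal T'|$. By (2), these vectors lie in a ball of radius $C\lambda\sqrt J$.

A comparison of volumes shows that this ball meets at most $C^M$ cubes of a grid of side $\lambda$, with $C$ independent of $\lambda$. So at least $(\lambda/C)^M$ of the functions have their value vectors in a single cube. Subtracting one of them from all of them gives that many elements of $\Phi$, with $\rho=2\lambda$. A large constant $\lambda$ completes the proof. □

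Fix this $\rho$. There are no branch points in $|T|>R_0$, so the expansions in $z$ of the elements of $\mathcal O$ converge there. They define a sheet of $\mathcal X(\mathbb C)$, which we call the *outer sheet*. Let $\xi_\tau$ be its point above $\tau\in\mathcal T'$. Every element of $\mathcal O$ is real at $\xi_\tau$.

If two elements of $\Phi$ agree at every $\xi_\tau$, then by (c) their difference has at least $(2N+1)M$ zeros. It has at most $2NM$ poles, so it is zero. By Lemma 2, we can therefore choose $\xi=\xi_\tau$ so that

$$V=\{\phi(\xi):\phi\in\Phi\}\subset[-\rho,\rho]\qquad\text{satisfies}\qquad|V|\ge2^M. \tag{3}$$

The elements of $V$ are algebraic integers in a real Galois field of degree $M$. Since $\Phi$ is invariant under $\operatorname{Gal}(F/\mathbb Q(T))$, property (c) shows that $V$ is closed under conjugation.

### 2.3 Stable Interpolation

LEMMA 3. *The table of products $v_1\cdots v_q$, with $v_j\in V$, has an exact SDD with at most $CM$ terms and $\sum_i d_i^2\le C$.*

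PROOF. In this proof $P$ ranges over the $(2qN+1)M$ complex points above $\mathcal T$. Let $\psi$ be any meromorphic function on $\mathcal X(\mathbb C)$ whose poles lie above $\infty$ and have order at most $2qN$. We first show that

$$|\psi(\xi)|^2\le C\sum_P|\psi(P)|^2. \tag{4}$$

Put $\Pi(T)=\prod_{t\in\mathcal T}(T-t)$. The function $\psi/\Pi$ vanishes above $\infty$, and it has at most simple poles at the points $P$.

Fix a smooth function $\chi$ on $\mathbb C$ that equals 1 near 0 and is supported in $|T|<1/2$. For $P$ above $t$, let $\chi_P$ equal $\chi(T-t)/(T-t)$ on the disc around $P$, and zero elsewhere. Then

$$\Psi=\frac\psi\Pi-\sum_P\frac{\psi(P)}{\Pi'(T(P))}\,\chi_P$$

is smooth on $\mathcal X(\mathbb C)$. The discs are disjoint, so $\|\bar\partial\Psi\|^2\le C\sum_P|\psi(P)|^2$ in the $L^2$ norm on 1-forms. By Stokes' theorem, $\|\partial\Psi\|=\|\bar\partial\Psi\|$.

On the outer sheet, $\Psi=\psi/\Pi=\sum_{j\ge1}a_jz^j$. Integrating over that sheet gives

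$$\sum_{j\ge1}j|a_j|^2R_0^{-2j}\le C\|\partial\Psi\|^2.$$

Since $\tau>R_0$, the Cauchy–Schwarz inequality now proves (4).

By (4), there are complex numbers $c_P$ with $\sum_P|c_P|^2\le C$ such that $\psi(\xi)=\sum_Pc_P\psi(P)$ for all such $\psi$.

For each $v\in V$, choose $\phi_v\in\Phi$ with $\phi_v(\xi)=v$. By (b), $\phi_v(P)$ is an algebraic integer of degree at most $e$, and all its conjugates have modulus at most $\rho$. It therefore belongs to a finite set $\Sigma$ that is independent of $M$. Taking $\psi=\phi_{v_1}\cdots\phi_{v_q}$ and then real parts, we obtain

$$v_1\cdots v_q=\sum_P\ \sum_{\alpha\in\Sigma^q}\operatorname{Re}(c_P\alpha_1\cdots\alpha_q)\prod_{j=1}^q\mathbf 1[\phi_{v_j}(P)=\alpha_j].$$

Discard the zero weights, and absorb the signs of the others into the first factor. □

### 2.4 Filling an Interval

The set $V$ has exponentially many elements, but they might be clustered. Galois symmetry rules this out. Put $\eta=2^{-M}$ and $s=1/(2\log(4\rho))$.

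LEMMA 4. *There is a probability measure $\mu$ on $V$ such that $\mu(I)\le3|I|^s$ for every interval $I$ of length at least $\eta$.*

PROOF. Consider a cover of $V$ by half-open dyadic intervals with lengths between $\eta$ and 1. We claim that $\sum_I|I|^s\ge1$.

Suppose not. Then all the lengths are less than 1. Assign to each element of $V$ one covering interval that contains it, and order the automorphisms $\sigma_1,\dots,\sigma_M$ of the field. For $v\in V$, record the intervals $I_1,I_2,\dots$ assigned to $\sigma_1v,\sigma_2v,\dots$. Stop when the product of their lengths first falls below $(2\rho)^{-M}$, or after $M$ steps.

If $v$ and $v'$ have the same record, then $\prod_j|\sigma_jv-\sigma_jv'|<1$. This product is an integer, so $v=v'$. No record is a proper prefix of another, so Kraft's inequality gives

$$\sum_{v\in V}\ \prod_j|I_j|^s\le1.$$

In each record the product of the lengths is at least $(2\rho)^{-M}\eta=(4\rho)^{-M}$. Hence $|V|\le(4\rho)^{sM}=2^{M/2}$, contradicting (3).

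We finish as in Frostman's lemma. Give capacity $|I|^s$ to each vertex of the forest of dyadic intervals that meet $V$ and have lengths between $\eta$ and 1. By the claim and the max-flow min-cut theorem, there is a unit flow from the roots to the leaves. Place the flow through each leaf on a point of $V$ in that leaf. Every interval of length between $\eta$ and 1 is covered by three dyadic intervals that are no longer than it and no shorter than $\eta$, which gives the bound. □

LEMMA 5. *There are real numbers $\theta_1,\dots,\theta_m$, with $m\le C$ and $|\theta_i|\le C$, such that every point of $[-2,2]$ is within $C\eta$ of a number $\sum_i\theta_iv_i$ with $v_i\in V$.*

PROOF. We may assume that $\eta$ is smaller than any fixed constant, since otherwise $\theta_1=0$ suffices. We begin with the projection argument of Kaufman [1968].

Put $p=\lceil2/s\rceil$. Let $v$ and $v'$ be independent with law $\mu^p$, and let $Z=\|v-v'\|_\infty$. By Lemma 4, $\Pr(Z\le x)\le Cx^2$ for $x\ge\eta$. If $\theta$ is uniform in $[0,1]^p$, then

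$$\Pr\bigl(|\theta\cdot(v-v')|\le\eta\bigr)\le\mathbb E\,\frac{2\eta}{\max\{\eta,Z\}}=2\eta\int_\eta^\infty\frac{\Pr(Z\le x)}{x^2}\,dx\le C\eta.$$

Fix a $\theta$ that attains this bound. Then the set of integers

$$E=\{\lfloor\theta\cdot v/\eta\rfloor:v\in V^p\}$$

has at least $c/\eta$ elements, and its diameter is at most $C/\eta$.

Write $E=\min E+aE'$, where $a$ is a positive integer and the elements of $E'$ have greatest common divisor 1. Put $w=\max E'$, so that $c/\eta\le w\le aw\le C/\eta$.

The Cayley graph of $\mathbb Z/w$ with generators $\pm E'$ is connected, and each closed neighborhood has at least $|E|-1\ge cw$ vertices. Along a shortest path, the closed neighborhoods of every third vertex are disjoint. The diameter is therefore at most $C$.

Since $w\in E'$, it follows that every integer $y$ with $|y|\le w$ is a signed sum of at most $C$ elements of $E'$. Thus $ay$ is a sum of a fixed bounded number of elements of $E-E$, some possibly zero.

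Dividing by $aw$, we find that $y/w$ is within $C\eta$ of a sum of that many numbers of the form $\theta\cdot(v-v')/(aw\eta)$. The coefficients are bounded, because $aw\eta\ge c$. The points $y/w$ have spacing at most $C\eta$ in $[-1,1]$, and doubling the coefficients finishes the proof. □

PROOF OF THEOREM 1. Let $U$ be the set of sums in Lemma 5. A power of two $M\le Cb$ can be chosen so that $U$ meets every closed subinterval of $[-2,2]$ of length $2^{-b}$.

Fix one representation $u=\sum_i\theta_iv_i(u)$ for each $u\in U$. The product $u_1\cdots u_q$ expands into $m^q$ products of elements of $V$, with bounded coefficients that do not depend on the $u_j$. Apply Lemma 3 to each of them. □

## 3. THE SDD VERSUS THE SVD

In this section we use Theorem 1 with $q=2$, so all constants are absolute.

### 3.1 Entrywise Approximation

THEOREM 2. *Let $0<\epsilon\le1/2$. Every matrix of rank at most $r$ with entries in $[-1,1]$ has an SDD with at most $Cr\log(r/\epsilon)$ terms and entrywise error at most $\epsilon$. The weights are at most $C$ and depend only on $r$ and $\epsilon$. Some such matrices require at least $r\log_3(2/(3\epsilon))$ terms, so the order is optimal when $\epsilon\le1/r$.*

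PROOF. Choose a basis of the column space from among the columns of $A$, with maximal volume. By Cramer's rule, $A=PQ^T$, where $P$ and $Q$ have entries in $[-1,1]$. After padding with zeros, each has $r$ columns.

Round their entries to the set $U$ of Theorem 1, with $b=\lceil\log(3r/\epsilon)\rceil$. Each entry of the product changes by at most $3r2^{-b}\le\epsilon$. Each of the $r$ rounded outer products has an exact SDD with at most $Cb$ terms.

For the lower bound, let the columns of $A$ be the points of a grid of spacing $3\epsilon$ in $[-1,1]^r$. There are at least $(2/(3\epsilon))^r$ of them, and no two can share an approximation. A $k$-term SDD has at most $3^k$ distinct columns. □

In particular, the best $k$-term approximations to a rank-one matrix with entries in $[-1,1]$ have entrywise error $O(2^{-ck})$, at a rate independent of the size of the matrix.

### 3.2 Approximation in the Frobenius Norm

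For $1\le r\le n$, let $K(n,r,\epsilon)$ be the least $k$ such that every real $n\times n$ matrix $A$ of rank at most $r$ has an SDD $A_k$, with at most $k$ terms, for which $\|A-A_k\|_F\le\epsilon\|A\|_F$. Upper bounds extend to rectangular matrices by padding with zeros.

THEOREM 3. *For $0<\epsilon\le1/2$,*

$$K(n,r,\epsilon)\le Cr\log\frac n{r\epsilon}.$$

*The weights can be taken to be $\|A\|_F$ times numbers that are at most $C$ and depend only on $n$, $r$, and $\epsilon$.*

PROOF. Assume that $\|A\|_F=1$, so that the singular values satisfy $\sigma_i\le i^{-1/2}$. For each power of two $p\le r$, let $B$ be the sum of the SVD terms with $p\le i<2p$. Then $B=p^{-1/2}PQ^T$, where $P$ and $Q$ have $p$ columns and spectral norm at most 1. In particular, their rows have length at most 1.

We flatten these rows by an argument familiar from Grothendieck's inequality [Pisier 2012]. With probability greater than $1/2$, a random $2p$-dimensional subspace of $\mathbb R^{3p}$ satisfies $\|x\|_1\ge c\sqrt p\,\|x\|_2$ for all its vectors [Kashin 1977; Szarek 1978]. So there is an orthogonal decomposition $\mathbb R^{3p}=E_0\oplus E_1\oplus E_2$ into $p$-dimensional subspaces such that this inequality holds on $E_0\oplus E_1$ and on $E_0\oplus E_2$.

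Regard the rows of $P$ and $Q$ as vectors in $E_0$. By the Hahn–Banach theorem, we can add a vector of $E_2$ to each row of $P$, and a vector of $E_1$ to each row of $Q$, so that all entries are at most $1/(c\sqrt p)$ in magnitude. The inner products between rows of $P$ and rows of $Q$ do not change. Thus

$$B=Cp^{-3/2}P'Q'^T,$$

where $P'$ and $Q'$ are $n\times3p$ and have entries in $[-1,1]$.

Round each entry at random to a point of $U$ within $2^{-b}$ of it, independently and without bias. Call the resulting product $\tilde B$. Each entry of $P'Q'^T$ is a sum of $3p$ products, whose errors are independent, have mean zero, and are at most $3\cdot2^{-b}$. Hence some rounding satisfies

$$\|B-\tilde B\|_F\le C2^{-b}n/p.$$

With $b=\lceil\log(Cnr/(p^2\epsilon))\rceil$, this is at most $\epsilon p/(2r)$. The errors then sum over $p$ to at most $\epsilon$. By Theorem 1, the total number of terms is at most

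$$C\sum_p p\left(\log\frac n{r\epsilon}+2\log\frac rp+C\right)\le Cr\log\frac n{r\epsilon}.\qquad\square$$

Theorem 3 applies to the $r$-term truncated SVD of an arbitrary matrix $A$. It gives an SDD whose error exceeds that of the truncated SVD by at most $\epsilon\|A\|_F$.

When $\epsilon\le r/n$, this SDD is specified by $O(rn\log(1/\epsilon))$ bits and the single number $\|A\|_F$. No representation can improve on that order for all matrices of rank at most $r$ and norm at most 1, because at least $\epsilon^{-rn}$ balls of radius $\epsilon$ are needed to cover the unit ball of $\mathbb R^{r\times n}$.

THEOREM 4. *For $2^{-n}\le\epsilon\le1/32$,*

$$K(n,r,\epsilon)\ge cr\left(\log\frac1\epsilon+\frac{\log(n/r)}{\log\log(4n/r)}\right).$$

*In particular, $K(n,r,\epsilon)=\Theta(r\log(1/\epsilon))$ if also $\epsilon\le r/n$.*

PROOF. Put $k=K(n,r,\epsilon)$. We use matrices supported in the first $r$ rows and prove the two parts of the bound separately.

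The $k$-term SDDs of size $r\times n$ lie in at most $9^{kn}$ subspaces of dimension at most $k$. The unit ball of each subspace has an $\epsilon$-net with at most $(3/\epsilon)^k$ points. Balls of radius $2\epsilon$ about all these points cover the unit ball of $\mathbb R^{r\times n}$, so

$$9^{kn}(3/\epsilon)^k\ge(2\epsilon)^{-rn}.$$

Since $\epsilon\ge2^{-n}$, this gives $k\ge(r/6)\log(1/(2\epsilon))$.

For the second part, put $L=\lfloor\log_{800}(n/r)\rfloor$ and $t=rL$. If $L=0$, the first part suffices. We may therefore assume that $L\ge1$, and also that $k\le t$.

Choose a set $\mathcal C$ of $4^r$ points in the unit ball of $\mathbb R^r$, at mutual distances at least $1/4$. To an array $s_{j\ell}\in\mathcal C$, with $1\le j\le t$ and $0\le\ell<L$, associate the matrix $A$ that contains $400^\ell$ copies of each column $20^{-\ell}s_{j\ell}$. It has at most $r800^L\le n$ columns, and $\|A\|_F^2\le tL$.

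Write an SDD as $XDY^T$, with $X\in\mathcal S^{r\times k}$ and $D$ diagonal. Define

$$\mathcal C_\ell=\{s\in\mathcal C:\|20^\ell XDy-s\|_2\le1/16\text{ for some }y\in\mathcal S^k\},$$

and fix a witness $y_\ell(s)$ for each $s\in\mathcal C_\ell$.

Choose one point $s_\ell$ from each nonempty $\mathcal C_\ell$. The sum $\sum_\ell y_\ell(s_\ell)$ determines these choices. Indeed, after multiplication by $XD$, the first level $\ell$ at which two choices differ contributes at least $20^{-\ell}/8$ to their difference. All later levels together contribute at most $20^{-\ell}(17/8)/19$, which is smaller. Therefore

$$\prod_\ell\max\{1,|\mathcal C_\ell|\}\le(2L+1)^k.$$

A pair $(j,\ell)$ with $s_{j\ell}\notin\mathcal C_\ell$ contributes more than $1/256$ to the squared error. As $\epsilon\le1/32$, there are at most $tL/4$ such pairs. If $\mathcal N$ is the number of possible families $(\mathcal C_\ell)$, counting the arrays gives

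$$4^{rtL}\le\mathcal N\cdot2^{tL}\cdot4^{rtL/4}\cdot(2L+1)^{kt}. \tag{5}$$

For fixed $X$, the family is determined by $J=L4^r3^k$ quadratic inequalities in the $k$ weights. By the theorem of Warren [1968], $J\ge k$ such inequalities can hold or fail in at most $(8eJ/k)^k$ patterns, where $e$ is Euler's number. There are $3^{rk}$ choices of $X$, so $\log\mathcal N\le11kt$. Now (5) gives

$$k\ge\frac{rL}{22+2\log(2L+1)}.\qquad\square$$

### 3.3 The Greedy Algorithm

The algorithm of Kolda and O'Leary [2000] chooses $x_i$ and $y_i$ and then sets

$$d_i=\frac{x_i^T(A-A_{i-1})y_i}{\|x_i\|_2^2\|y_i\|_2^2}. \tag{6}$$

For error $1/2$, Theorem 3 provides an SDD with $O(r\log(2n/r))$ terms. No way of choosing the vectors can match this under the rule (6).

THEOREM 5. *For $1\le r\le n$ there is an $n\times n$ matrix $A$ of rank $r$ such that every SDD whose weights satisfy (6) needs at least $r\ln^2(n/r)/86$ terms to achieve $\|A-A_k\|_F\le\|A\|_F/2$.*

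PROOF. Let $u_i=i^{-1/2}$ for $1\le i\le\lfloor n/r\rfloor$. Vectors of this kind are the standard example separating the spectral norm from its discrete analogs [Bollobás and Nikiforov 2004].

Let $A$ be block diagonal with $r$ blocks $uu^T$, padded with zeros. Then $\|A\|_F^2\ge r\ln^2(n/r)$. Every vector $x$ with entries in $\mathcal S$ satisfies $|x^Tu|\le2\|x\|_2$. Applying the Cauchy–Schwarz inequality over the blocks gives $|x^TAy|\le4\|x\|_2\|y\|_2$ for all such $x$ and $y$.

Put $\hat d_i=d_i\|x_i\|_2\|y_i\|_2$. By (6), step $i$ lowers the squared residual by $\hat d_i^2$. Thus

$$\sum_i\hat d_i^2=\|A\|_F^2-\|A-A_k\|_F^2\le2\langle A,A_k\rangle\le8\sum_i\hat d_i\le8\sqrt k\Bigl(\sum_i\hat d_i^2\Bigr)^{1/2}.$$

It follows that $\frac34\|A\|_F^2\le\sum_i\hat d_i^2\le64k$. □

## 4. THE WEIGHTED AND TENSOR SDDS

Theorem 2 controls every entry, so one decomposition serves for all weighted norms. For every nonnegative weight matrix $W$, it satisfies $\|A-A_k\|_W^2\le\epsilon^2\sum_{i,j}w_{ij}$.

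For a rank-one tensor of order $q$, multiplying out binary expansions gives $b^q$ terms. Theorem 1 removes the order from the exponent.

THEOREM 6. *Let $A=\sum_{i=1}^ra_i^{(1)}\otimes\cdots\otimes a_i^{(q)}$, where $q\ge2$ and all the vectors have entries in $[-1,1]$. For $0<\epsilon\le1/2$, there is a tensor SDD with at most $C_qr\log(r/\epsilon)$ terms and entrywise error at most $\epsilon$. Its weights are at most $C_q$, a constant depending only on $q$.*

PROOF. Round the vectors to $U$. This changes each entry of $A$ by at most $rq2^{q-1}2^{-b}$. Choose the least $b$ that makes this at most $\epsilon$, and apply Theorem 1 to each of the $r$ terms. □

## 5. CONCLUSIONS

The number of SDD terms needed for a low-rank matrix grows only linearly with the number of bits of accuracy, and bounded weights suffice. For $\epsilon\le\min\{r/n,1/2\}$, the SDD is therefore within a constant factor of the best worst-case storage attainable by any representation of rank-$r$ matrices.

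The constants produced by Lemma 1 are far too large for computation, and we have not given an efficient way to find the set $U$. Finding a practical construction remains open. We also leave open the factor $\log\log(4n/r)$ between Theorems 3 and 4 at fixed accuracy, and whether the multiplication table of the integers $1,\dots,2^b$ has an exact SDD with $O(b)$ terms.
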